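\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\tU}{\tilde U}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\title[Sharp criteria for Feynman--Kac--Lyapunov functions]{Sharp criteria for Feynman--Kac--Lyapunov functions and exponential ergodicity of a three-mode energy cascade model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chu, Jiang and Li constructed product Lyapunov functions for driving--driven SDEs from a Feynman--Kac equation. They assumed uniform ellipticity and an extension property of the solution, which they checked numerically. We remove both hypotheses. Suppose that the feedback on the driving variable vanishes asymptotically, and that it is either uniformly small relative to the noise or controlled by an exterior Lyapunov function. Under a growth restriction on the rate of the driven variable, a product Lyapunov function exists whenever a generalized principal eigenvalue is negative. The condition is also necessary when this rate is exact. Given an exterior Lyapunov function, it holds for small exponents if and only if the rate has negative mean under every stationary measure. For the three-mode energy cascade model, with arbitrary positive temperatures and damping, we show that the admissible exponents are exactly $0<\alpha<1$, and we prove exponential convergence to a unique nonequilibrium steady state.
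\end{abstract}
\maketitle

\section{Introduction}

Ergodicity of a stochastic differential equation (SDE) is usually proved by combining a minorization condition with a drift condition $\cL W\le-\delta W+C$, where $\cL$ is the generator. The drift condition is the harder of the two, especially when the system is stable only on average. In a \emph{driving--driven} system, a variable $X_t$ has a natural Lyapunov function $V_\alpha$, such as $|x|^{\pm\alpha}$. Its growth rate $\alpha c(Y_t)$ depends on a second variable $Y_t$ and changes sign. As $V_\alpha(X_t)\to\infty$, the variable $Y_t$ becomes autonomous, with generator $\cL_0$. The Feynman--Kac--Lyapunov method of \cite{HLNS,CJL} looks for $W=V_\alpha(x)U(y)$, where $U$ is a positive supersolution of $\cL_0+\alpha c$.

The difficulty is the feedback of $X_t$ on $Y_t$. It acts on $\nabla U$, and one has little control of this gradient as $y\to\infty$. The main theorem of Chu, Jiang and Li \cite[Theorem 3.1]{CJL} therefore makes two assumptions, in addition to uniform ellipticity and an exterior Lyapunov function. The Feynman--Kac equation must have a positive solution on a bounded domain, and this solution must have a $C^2$ extension satisfying a prescribed differential inequality. The extension is computed there with a neural network. A fully rigorous treatment of two-way coupling is left as an open problem, and a gradient estimate of Bismut--Elworthy--Li type is proposed for it.

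We show that no gradient estimate is needed. Consider the toy system
\[
\mathrm dX_t=c(Y_t)X_t\dd t,\qquad \mathrm dY_t=[g_0(Y_t)+h(X_t,Y_t)]\dd t+\mathrm dB_t ,
\]
and let $u>0$ satisfy $(\cL_0+\beta c)u\le-\delta u$. For $0<s<1$, the function $W=(|x|^\beta u)^s$ satisfies
\[
\frac{\cL W}{W}\le s\Big[-\delta+h\frac{u'}u-\frac{1-s}{2}\Big(\frac{u'}u\Big)^2\Big]\le s\Big[-\delta+\frac{h^2}{2(1-s)}\Big].
\]
The concavity of the power absorbs the gradient. If the noise is degenerate or the feedback is unbounded, we use instead a smooth concave minimum of $u$ and an exterior Lyapunov function.

Let $\Lambda(\alpha)$ be the generalized principal eigenvalue of $\cL_0+\alpha c$. Our results are the following.
\begin{enumerate}
\item Theorem \ref{thm:main} constructs $W$ whenever $\Lambda(\alpha)<0$, for continuous and possibly degenerate coefficients. It requires one of two conditions. Either the feedback is uniformly small relative to the noise and $\Lambda$ is finite at some larger exponent, or there is an exterior Lyapunov function whose decay rate dominates $\alpha c$. In the first case every rate $\delta<-\Lambda(\alpha)$ is attained. The same holds in the second case if the exterior decay rate tends to infinity. If $\alpha c$ is the exact growth rate of $V_\alpha$, no rate above $-\Lambda(\alpha)$ is possible.
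\item Given an exterior Lyapunov function, Theorem \ref{thm:eval} decides the sign of $\Lambda(\alpha)$ by a variational formula and, for $C^3$ coefficients, by the decay of the Feynman--Kac expectation. It also shows that $\Lambda(\alpha)<0$ for small $\alpha$ if and only if $\mu(c)<0$ for every stationary measure $\mu$. It needs no hypoellipticity, irreducibility or mixing.
\item Theorem \ref{thm:cascade} treats the three-mode energy cascade model, for all positive temperatures and damping strengths. A Lyapunov function $I_2^{-\alpha}U$ exists near $I_2=0$ exactly when $0<\alpha<1$. The full system is exponentially ergodic. In the steady state, $I_2^{-\alpha}$ is integrable for $\alpha<1$ and is not integrable for $\alpha>1$.
\end{enumerate}

For the cascade model, \cite{CJL} obtains $I_2^{-\alpha}U$ numerically for $\alpha=0.025$ and one choice of parameters. It also observes by simulation that the mean of $c$ is negative at all the temperatures tested. Hani, Li, Nahmod and Staffilani \cite{HLNS} proved polynomial convergence for a variant with cubic damping, one sufficiently large temperature, and a specially designed state-dependent noise on the phases. They expected the rate to be exponential. We cover both quadratic and cubic damping, with constant noise on the phases.

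Lyapunov functions built from Feynman--Kac eigenfunctions go back to Baxendale and Stroock \cite{BS}, for compact state spaces. On noncompact spaces, Coti Zelati and Hairer \cite{CZH} and Bedrossian, Blumenthal and Punshon-Smith \cite{BBPS25} treat the Lorenz 63 and Lorenz 96 systems. Both use small exponents, hypoellipticity, and derivative estimates for the prefactor. Baxendale \cite{Bax} develops the eigenvalue theory on noncompact manifolds, assuming hypoellipticity and positivity, without feedback. The condition on all stationary measures is familiar from stochastic persistence \cite{Ben,HN,FS}, where it is used to control the process over long time intervals. Here it gives a pointwise inequality for the generator, as one end of an exact criterion covering larger exponents. Our variational formula and its minimax proof follow Donsker and Varadhan \cite{DV}; see \cite{AB} for elliptic operators on $\R^d$.

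Section \ref{sec:prelim} fixes the setting and collects the tools. Section \ref{sec:construction} contains the general theorems, and Section \ref{sec:example} treats the cascade model.

\section{Probability preliminaries}\label{sec:prelim}

Let $E$ be an open subset of $\R^k\times\T^l$. We write $y\to\infty$ when $y$ leaves every compact subset of $E$. Let $g_0,\sigma_0,c$ be continuous on $E$, and put
\[
\cL_0=g_0\cdot\nabla+\tfrac12\operatorname{tr}(\sigma_0\sigma_0^T\nabla^2),\qquad \cA_\alpha=\cL_0+\alpha c .
\]
The matrix $\sigma_0$ may be degenerate. The letter $C$ denotes constants that may change from line to line.

\subsection{Concave functions of supersolutions}
Let $S(v,w)>0$ be $C^2$, concave, nondecreasing in each variable and homogeneous of degree one on $(0,\infty)^2$. For positive $C^2$ functions $v,w$, the chain rule and concavity give $\cL_0S(v,w)\le S_v\cL_0v+S_w\cL_0w$. Since $S=vS_v+wS_w$, we have pointwise
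\begin{equation}\label{eq:concave}
\frac{\cA_\alpha S(v,w)}{S(v,w)}\le t\,\frac{\cA_\alpha v}{v}+(1-t)\frac{\cA_\alpha w}{w},\qquad t=\frac{vS_v}{S}\in[0,1].
\end{equation}
We apply this to $v+w$, to $v^tw^{1-t}$, and to the smooth minimum
\[
v\curlywedge w:=w\,\Phi(v/w).
\]
Here $\Phi$ is smooth, concave and nondecreasing, with $\Phi(r)=r$ for $r\le1/2$ and $\Phi(r)=1$ for $r\ge2$. Thus $v\curlywedge w=v$ if $2v\le w$, and $v\curlywedge w=w$ if $v\ge2w$.

For powers we use an exact identity. If $u>0$ is $C^2$, $s>0$, $h$ is a vector and $\xi=\sigma_0^T\nabla\log u$, then
\begin{equation}\label{eq:power}
\frac{(\cA_{s\beta}+\sigma_0h\cdot\nabla)u^s}{u^s}=s\Big[\frac{\cA_\beta u}{u}+h\cdot\xi-\frac{1-s}{2}|\xi|^2\Big].
\end{equation}

\subsection{The generalized principal eigenvalue}
Following \cite{BNV}, with the opposite sign convention, we define
\[
\Lambda(\alpha)=\inf\{\lambda\in\R:\ \cA_\alpha u\le\lambda u\text{ on }E\text{ for some positive }u\in C^2(E)\}.
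\]
No condition is imposed on $u$ at infinity. We have $\Lambda(0)\le0$, and taking geometric means in \eqref{eq:concave} shows that $\Lambda$ is convex.

The following classical facts are needed only in Section \ref{sec:example}; see \cite[Chapters 3 and 4]{Pin} and \cite{BR}. Suppose that $E$ is diffeomorphic to a Euclidean domain, the coefficients are smooth, and $\sigma_0\sigma_0^T$ is positive definite. Let $\Omega_n\uparrow E$ be smooth relatively compact domains. Then $\cA_\alpha$ has a principal Dirichlet eigenvalue $\lambda_n(\alpha)$ on $\Omega_n$, with a positive eigenfunction, and its formal adjoint has the same principal eigenvalue. Moreover, $\lambda_n(\alpha)\uparrow\Lambda(\alpha)$. If $\Lambda(\alpha)<\infty$, the equation $\cA_\alpha u=\Lambda(\alpha)u$ has a positive solution on $E$.

\subsection{Exterior Lyapunov functions and stationary measures}
An \emph{exterior Lyapunov function} is a $C^2$ function $\tU\ge1$ with compact sublevel sets such that
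\begin{equation}\label{eq:ext}
\cL_0\tU\le-p\tU\quad\text{and}\quad\zeta c\le p\qquad\text{on }E\setminus K_0 .
\end{equation}
Here $K_0$ is compact, $\zeta>0$, and $p$ is continuous with $\inf p>0$. By continuity there is $b\ge0$ such that
\begin{equation}\label{eq:extb}
\cL_0\tU\le(b\one_{K_0}-p)\tU\quad\text{and}\quad\zeta c\le p+b\one_{K_0}\qquad\text{on }E.
\end{equation}
For $0<\alpha<\zeta$ this gives $\Lambda(\alpha)<\infty$, and we set
\[
\delta_\infty(\alpha)=(1-\alpha/\zeta)\liminf_{y\to\infty}p(y)\in(0,\infty],
\]
with $\delta_\infty=\infty$ if $E$ is compact.

A probability measure $\mu$ on $E$ is \emph{stationary} if $\mu(\cL_0\varphi)=0$ for all $\varphi\in C_c^2(E)$. The Donsker--Varadhan functional is
\[
\cI(\mu)=-\inf_{\varphi\in C^2_c(E)}\int e^{-\varphi}\cL_0e^{\varphi}\dd\mu=-\inf_{\varphi\in C^2_c(E)}\int\big(\cL_0\varphi+\tfrac12|\sigma_0^T\nabla\varphi|^2\big)\dd\mu .
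\]
It is nonnegative and weakly lower semicontinuous. Scaling $\varphi$ shows that $\cI(\mu)=0$ if and only if $\mu$ is stationary.

\begin{lem}\label{lem:test}
Assume \eqref{eq:ext} and $\cI(\mu)<\infty$. If $u\in C^2(E)$ is positive and $(\cL_0u/u)^+\in L^1(\mu)$, then $\int\cL_0u/u\dd\mu\ge-\cI(\mu)$. In particular, $\mu(p)\le b+\cI(\mu)$ and $\zeta\mu(c^+)\le2b+\cI(\mu)$.
\end{lem}
\begin{proof}
The function $v=(u+\varepsilon\tU)\curlywedge R$ equals $R$ outside a compact set, so $\int\cL_0v/v\dd\mu\ge-\cI(\mu)$. By \eqref{eq:concave}, $\cL_0v/v\le\max\{\cL_0u/u,b\}$, which is integrable. Let $R\to\infty$ and then $\varepsilon\to0$, using Fatou's lemma each time. The last two bounds follow from the case $u=\tU$ and \eqref{eq:extb}.
\end{proof}

\subsection{Minorization and stochastic stability}
We use Harris' theorem in the form given in \cite{HM11}. Let a Markov kernel $P$ satisfy $P\cV\le r\cV+C$, with $\cV\ge1$ and $r<1$. Suppose that on each sublevel set of $\cV$ the measures $P(z,\cdot)$ dominate a common nonzero measure. Then $P$ has a unique invariant probability measure $\pi$. Moreover, $\pi(\cV)<\infty$ and $\|P^n(z,\cdot)-\pi\|_{TV}\le C\cV(z)e^{-\gamma n}$ for some $\gamma>0$.

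\section{Construction of Lyapunov functions}\label{sec:construction}

\subsection{Main theorem}
Let $D\subset\R^{d}$ be open. On $D\times E$ we study
\begin{equation}\label{eq:sde}
\begin{aligned}
\mathrm dX_t&=f(X_t,Y_t)\dd t+\sigma_x(X_t,Y_t)\dd B^x_t,\\
\mathrm dY_t&=g(X_t,Y_t)\dd t+\sigma_y(X_t,Y_t)\dd B^y_t,
\end{aligned}
\end{equation}
with continuous coefficients and independent Wiener processes $B^x,B^y$. Its generator is $\cL=\cL^X+\cL^Y$, where the two terms differentiate in $x$ and in $y$. Fix $\alpha>0$.

\begin{assumption}\label{as:basic}
There are a positive unbounded $V_\alpha\in C^2(D)$ and continuous $c,g_0,\sigma_0$ on $E$ with the following properties.
\begin{enumerate}
\item[(A)] $\cL^XV_\alpha\le\alpha c(y)V_\alpha$ for all $y$, whenever $V_\alpha(x)$ is sufficiently large.
\item[(B)] $g(x,\cdot)\to g_0$ and $\sigma_y(x,\cdot)\to\sigma_0$ locally uniformly on $E$ as $V_\alpha(x)\to\infty$.
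\end{enumerate}
\end{assumption}

To control the feedback as $y\to\infty$, we use either one of the following conditions.
\begin{enumerate}
\item[(C1)] $\sigma_y=\sigma_0$ and $g=g_0+\sigma_0h$, where $\sup_y|h(x,y)|\to0$ as $V_\alpha(x)\to\infty$. In addition, $\Lambda(\beta)<\infty$ for some $\beta>\alpha$.
\item[(C2)] There is an exterior Lyapunov function \eqref{eq:ext} with $\zeta>\alpha$, and $\cL^Y\tU\le-p\tU$ for all $y\notin K_0$ whenever $V_\alpha(x)$ is sufficiently large.
\end{enumerate}
The last requirement in (C1) is automatic if $c$ is bounded above. Condition (C2) allows the feedback to be unbounded in $y$ and to enter the noise.

We call $\delta>0$ an \emph{admissible rate} if there is a positive $U\in C^2(E)$ such that $W=V_\alpha(x)U(y)$ satisfies
\[
\cL W\le-\delta W\quad\text{for all }y\in E\text{ and all }x\text{ with }V_\alpha(x)\text{ sufficiently large}.
\]

\begin{theorem}\label{thm:main}
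Let Assumption \ref{as:basic} hold.
\begin{enumerate}
\item[(i)] Under \textup{(C1)}, every $\delta$ with $0<\delta<-\Lambda(\alpha)$ is admissible.
\item[(ii)] Under \textup{(C2)}, every $\delta$ with $0<\delta<\min\{-\Lambda(\alpha),\delta_\infty(\alpha)\}$ is admissible. One can take $U=R\tU^s$ outside a compact set, with $R>0$ and $0<s<1$.
\item[(iii)] If equality holds in \textup{(A)}, every admissible rate satisfies $\delta\le-\Lambda(\alpha)$.
\end{enumerate}
\end{theorem}

This contains Theorem 3.1 of \cite{CJL}. That theorem states the convergence $g\to g_0$ on a bounded domain, but Case 2 of its proof uses it uniformly in all $y$, and we read it in that way. Uniform ellipticity then gives the decomposition in (C1). The solution and extension assumed in \cite{CJL} provide $u=\tU+Q$ with $\cA_\beta u\le-\delta_0u$, for some $\beta,\delta_0>0$. Hence $\Lambda(\alpha)<0$ for all $0<\alpha<\beta$, and part (i) applies. In fact \eqref{eq:explicit} below shows that $U=u^{\alpha/\beta}$ works.

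The following lemma replaces the extension hypothesis.

\begin{lem}\label{lem:glue}
Assume \eqref{eq:ext}, and let $0<\alpha<\zeta$ and $\lambda>-\delta_\infty(\alpha)$. Choose $s\in(\alpha/\zeta,1)$, $\eta>0$ and a compact set $K_1\supset K_0$ such that
\begin{equation}\label{eq:K1}
-(s-\alpha/\zeta)p\le\lambda-\eta\qquad\text{on }E\setminus K_1 .
\end{equation}
Then $\cA_\alpha w\le(\lambda-\eta)w$ on $E\setminus K_1$, for both $w=\tU$ and $w=\tU^s$.

Let $R>0$ and $K_2=\{\tU^{1-s}\le2R\}$. Suppose that $v\in C^2(E)$ satisfies
\[
v\ge\tU\text{ on }E,\qquad 2v<R\text{ on }K_1,\qquad \cA_\alpha v\le\lambda v\text{ on }K_2 .
\]
Then $U=v\curlywedge R\tU^s$ satisfies $\cA_\alpha U\le\lambda U$ on $E$, and $U=R\tU^s$ on $E\setminus K_2$.
\end{lem}
\begin{proof}
The choice \eqref{eq:K1} is possible by the definition of $\delta_\infty$. The first claim follows from \eqref{eq:ext} and $\cL_0\tU^s\le s\tU^{s-1}\cL_0\tU$. Since $\tU\le v<R/2$ on $K_1$, we have $K_1\subset K_2$. Near $K_1$ we have $U=v$. Outside $K_2$ we have $v\ge\tU>2R\tU^s$, so $U=R\tU^s$. On $K_2\setminus K_1$, both $v$ and $R\tU^s$ satisfy the required inequality, and \eqref{eq:concave} applies.
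\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (A), for large $V_\alpha(x)$,
\begin{equation}\label{eq:LW}
\frac{\cL W}{W}\le\frac{(\cL^Y+\alpha c)U}{U}.
\end{equation}

\medskip\noindent\textbf{Case 1:} (C1) holds. Choose $\delta_1>\delta$, $\lambda_2\in\R$ and positive functions $u_1,u_2$ with $\cA_\alpha u_1\le-\delta_1u_1$ and $\cA_\beta u_2\le\lambda_2u_2$. For $0<t<1$, set
\[
u=u_1^{1-t}u_2^t,\qquad\beta_t=(1-t)\alpha+t\beta,\qquad\lambda_t=-(1-t)\delta_1+t\lambda_2,\qquad s=\alpha/\beta_t<1 .
\]
Then $\cA_{\beta_t}u\le\lambda_tu$ by \eqref{eq:concave}. Fix $t$ so small that $s\lambda_t<-\delta$, and put $U=u^s$. Completing the square in \eqref{eq:power} gives
\begin{equation}\label{eq:explicit}
\frac{\cL W}{W}\le s\lambda_t+\frac{s|h|^2}{2(1-s)} .
\end{equation}
The right side is at most $-\delta$ for large $V_\alpha(x)$. This proves (i).

\medskip\noindent\textbf{Case 2:} (C2) holds. Choose $\lambda$ with $\max\{\Lambda(\alpha),-\delta_\infty(\alpha)\}<\lambda<-\delta$, and take $s,\eta,K_1$ from Lemma \ref{lem:glue}. There is a positive $u$ with $(\cA_\alpha-\lambda)u<0$ on $E$. Let $v=\tU+Nu$. Then $\cA_\alpha v\le\lambda v$ outside $K_1$ for every $N>0$, and also on $K_1$ if $N$ is large. Take $R>2\max_{K_1}v$, and let $U$ be given by the lemma.

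On the compact set $K_2$, condition (B) gives $(\cL^Y-\cL_0)U/U\to0$ uniformly. So the right side of \eqref{eq:LW} is at most $\lambda+o(1)\le-\delta$ there. Outside $K_2$ we have $U=R\tU^s$, and (C2) and \eqref{eq:K1} give
\[
\frac{(\cL^Y+\alpha c)U}{U}\le s\frac{\cL^Y\tU}{\tU}+\alpha c\le-(s-\alpha/\zeta)p<-\delta .
\]
This proves (ii).

\medskip
Finally, equality in (A) gives equality in \eqref{eq:LW}. If $\delta$ is admissible, we fix $y$ and let $V_\alpha(x)\to\infty$ to obtain $\cA_\alpha U\le-\delta U$. This proves (iii).
\end{proof}

\subsection{Verification of the eigenvalue condition}
We now express the condition $\Lambda(\alpha)<0$ through the limiting driving dynamics. If $g_0,\sigma_0,c$ are $C^3$ and \eqref{eq:ext} holds, the diffusion $\tilde Y_t$ generated by $\cL_0$ does not explode. In that case we define
\[
\Lambda_{\rm FK}(\alpha)=\sup_{K\text{ compact}}\ \limsup_{t\to\infty}\frac1t\log\sup_{y\in K}\E_y\Big[e^{\alpha\int_0^tc(\tilde Y_r)\dd r}\,\one_K(\tilde Y_t)\Big].
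\]

\begin{theorem}\label{thm:eval}
Assume \eqref{eq:ext}, and let $0<\alpha<\zeta$.
\begin{enumerate}
\item[(i)] Every probability measure with $\cI(\mu)<\infty$ satisfies $\alpha\mu(c)-\cI(\mu)\le\Lambda(\alpha)$. If $\Lambda(\alpha)>-\delta_\infty(\alpha)$, equality holds for some $\mu$.
\item[(ii)] $\Lambda(\beta)<0$ for all sufficiently small $\beta>0$ if and only if $\mu(c)<0$ for every stationary $\mu$.
\item[(iii)] If $g_0,\sigma_0,c$ are $C^3$, then $\Lambda_{\rm FK}(\alpha)\le\Lambda(\alpha)\le\max\{\Lambda_{\rm FK}(\alpha),-\delta_\infty(\alpha)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\cI(\mu)<\infty$. By Lemma \ref{lem:test}, $\mu(c^+)<\infty$, and there is nothing to prove if $\mu(c)=-\infty$. Otherwise, the lemma applies to any positive $u$ with $\cL_0u/u\le\lambda-\alpha c$. It gives $\alpha\mu(c)-\cI(\mu)\le\lambda$, which proves the inequality.

Now suppose that $\lambda:=\Lambda(\alpha)>-\delta_\infty(\alpha)$, and take $s,\eta$ from Lemma \ref{lem:glue}. Let $\mathcal U$ be the set of positive $U\in C^2(E)$ for which $U/\tU^s$ is constant outside a compact set. On the one-point compactification $\hat E=E\cup\{\infty\}$, define
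\[
G_U=\frac{\cA_\alpha U}{U}-\lambda\ \text{ on }E,\qquad G_U(\infty)=-\eta .
\]
By Lemma \ref{lem:glue}, $G_U$ is upper semicontinuous. Let $\mathcal G$ be the set of functions in $C(\hat E)$ that dominate some $G_U$. It is convex, by \eqref{eq:concave} and because $\mathcal U$ is closed under weighted geometric means. By the definition of $\Lambda(\alpha)$, it does not meet the open convex cone of strictly negative functions.

The Hahn--Banach and Riesz theorems give a probability measure $\hat\mu$ on $\hat E$ that is nonnegative on $\mathcal G$. Each $G_U$ is a decreasing limit of members of $\mathcal G$, so $\hat\mu(G_U)\ge0$. As $G_U(\infty)<0$, we have $\hat\mu(E)>0$, and $\mu=\hat\mu(\,\cdot\mid E)$ satisfies
\begin{equation}\label{eq:dual}
\int\frac{\cA_\alpha U}{U}\dd\mu\ge\lambda\qquad\text{for all }U\in\mathcal U .
\end{equation}
For $U=\tU^s$ the integrand is at most $C-(s-\alpha/\zeta)p-\alpha c^-$. Hence $p$ and $c$ are $\mu$-integrable.

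Given $\varphi\in C^2_c(E)$, apply \eqref{eq:dual} to $U=(e^\varphi+\varepsilon\tU)\curlywedge R\tU^s$, which belongs to $\mathcal U$. By \eqref{eq:concave}, $\cL_0U/U$ is bounded above uniformly in $\varepsilon$ and $R$. Letting $R\to\infty$ and then $\varepsilon\to0$, we obtain from Fatou's lemma that $\int e^{-\varphi}\cL_0e^\varphi\dd\mu+\alpha\mu(c)\ge\lambda$. The infimum over $\varphi$ gives $\alpha\mu(c)-\cI(\mu)\ge\lambda$.

\medskip
(ii) Necessity follows from (i). Conversely, suppose that $\Lambda(\beta_n)\ge0$ for a sequence $\beta_n\downarrow0$. By (i) and Lemma \ref{lem:test}, there are $\mu_n$ with finite $\cI(\mu_n)$ and
\[
0\le\cI(\mu_n)\le\beta_n\mu_n(c)\le\beta_n\zeta^{-1}\big(2b+\cI(\mu_n)\big).
\]
Thus $\cI(\mu_n)\to0$ and $\mu_n(c)\ge0$. For $u=N+\tU$, inequality \eqref{eq:extb} gives $\cL_0u/u\le C/N-\frac12p\one_{\{\tU\ge N\}}$. By Lemma \ref{lem:test},
\begin{equation}\label{eq:tight}
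\limsup_{n\to\infty}\mu_n\big(p\one_{\{\tU\ge N\}}\big)\le 2C/N .
\end{equation}
Since $\inf p>0$, the sequence $\mu_n$ is tight. Any weak limit $\mu$ has $\cI(\mu)=0$, so it is stationary.

Let $\chi_N\in C_c^\infty(E;[0,1])$ equal $1$ on $\{\tU\le N\}$. For large $N$,
\[
0\le\mu_n(c)\le\mu_n(\chi_Nc)+\zeta^{-1}\mu_n\big(p\one_{\{\tU\ge N\}}\big).
\]
By \eqref{eq:tight}, $\mu(\chi_Nc)\ge-2C/(\zeta N)$. Since $\mu(c^+)<\infty$, Fatou's lemma gives $\mu(c)\ge0$.

\medskip
(iii) If $u>0$ and $\cA_\alpha u\le\lambda u$, then $e^{\int_0^t(\alpha c-\lambda)}u(\tilde Y_t)$ is a supermartingale. The expectation defining $\Lambda_{\rm FK}$ is therefore at most $e^{\lambda t}\max_Ku/\min_Ku$. This is the first inequality.

For the second, let $\lambda>\max\{\Lambda_{\rm FK}(\alpha),-\delta_\infty(\alpha)\}$, and take $s,\eta,K_1$ from Lemma \ref{lem:glue}. Choose a nonnegative $q\in C_c^\infty(E)$ with $(\cA_\alpha-\lambda)\tU\le q-\eta$ on $E$. Let $\mathcal P_t$ be the Feynman--Kac semigroup of $\cA_\alpha-\lambda$. Then $\mathcal P_tq\le Ce^{Ct}\tU$, and $\mathcal P_tq$ decays exponentially, uniformly on each compact set. Fix
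\[
R>2+2\sup_{K_1}\Big(\tU+\int_0^\infty\mathcal P_tq\dd t\Big).
\]
This determines $K_2$. Next fix $T$ such that $\mathcal P_Tq\le\eta/2$ on $K_2$.

The function $\mathcal P_tq$ need not be $C^2$, so we truncate. With $\chi_n$ as in (ii), let $\mathcal P^n_t$ be the Feynman--Kac semigroup of $\chi_n^2(\cA_\alpha-\lambda)$. Its drift $\chi_n^2g_0$, noise $\chi_n\sigma_0$ and potential $\chi_n^2(\alpha c-\lambda)$ are $C^3$ with compact support. Hence $\mathcal P^n_tq$ is a classical solution of the backward equation, without any ellipticity \cite[Section 2.9]{Kry}.

There is $C_1\ge0$, independent of $n$, such that $\chi_n^2(\cA_\alpha-\lambda)w\le C_1w$ for $w=\tU$ and $w=\tU^s$. In particular, $\mathcal P^n_tq\le\|q\|_\infty e^{C_1t}\tU^s$. Start at $y\in\{\tU<n\}$. The original and truncated processes agree up to the exit time $\tau$ from this set, and $\tU^s=n^{s-1}\tU$ at time $\tau$. The strong Markov property and optional stopping give
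\begin{align*}
\mathcal P^n_tq(y)&\le\mathcal P_tq(y)+\|q\|_\infty n^{s-1}\,\E_y\Big[e^{\int_0^\tau(\alpha c-\lambda)}e^{C_1(t-\tau)}\tU(\tilde Y_\tau)\one_{\{\tau\le t\}}\Big]\\
&\le\mathcal P_tq(y)+\|q\|_\infty n^{s-1}e^{C_1t}\tU(y).
\end{align*}
Set $v=\tU+\int_0^T\mathcal P_t^nq\dd t$. For large $n$, we have $2v<R$ on $K_1$, and on $K_2$
\[
(\cA_\alpha-\lambda)v\le(q-\eta)+(\mathcal P^n_Tq-q)\le0 .
\]
Lemma \ref{lem:glue} now gives $\Lambda(\alpha)\le\lambda$.
\end{proof}

Combining the two theorems gives the following criterion.

\begin{cor}\label{cor:equiv}
Let Assumption \ref{as:basic} and \textup{(C2)} hold. Then $\Lambda(\alpha)<0$ if and only if $\alpha\mu(c)<\cI(\mu)$ for every $\mu$ with $\cI(\mu)<\infty$. If $g_0,\sigma_0,c$ are $C^3$, this is also equivalent to $\Lambda_{\rm FK}(\alpha)<0$. These conditions are sufficient for an admissible rate to exist, and they are necessary if equality holds in \textup{(A)}. If $\mu(c)<0$ for every stationary $\mu$, they hold whenever $\alpha$ is sufficiently small.
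\end{cor}

\section{Example: the three-mode energy cascade model}\label{sec:example}

The model is a forced and damped reduction of the resonant system of \cite{CKSTT}. Let $\rho,T_1,T_3>0$ and $m\ge2$, and write
\[
\omega(\theta)=1+2\cos\theta,\qquad c=2I_1\sin\theta_1+2I_3\sin\theta_3,\qquad J=I_1+I_3,\qquad M=I_2+J .
\]
For $\{j,j'\}=\{1,3\}$, the equations on $\mathcal S=(0,\infty)^3\times\T^2$ are
\begin{equation}\label{eq:cascade}
\begin{aligned}
\mathrm dI_j&=\big[2I_jI_2(\sin\theta_j-\rho)+\rho(T_j-I_j^m)\big]\dd t+\sqrt{\rho T_jI_j/2}\dd B_j,\\
\mathrm dI_2&=-cI_2\dd t,\\
\mathrm d\theta_j&=\big[(I_2-I_j)\,\omega(\theta_j)-2I_{j'}\cos\theta_{j'}\big]\dd t+\sqrt\rho\dd B'_j ,
\end{aligned}
\end{equation}
with four independent Wiener processes. The case $m=2$ is the model of \cite[Section 5.3]{CJL}. The case $m=3$ is equation (1.8) of \cite{HLNS}, with the weight in the phase noise set equal to $1$.

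We take $x=I_2$, $y=(I_1,I_3,\theta_1,\theta_3)\in E=(0,\infty)^2\times\T^2$ and $V_\alpha=I_2^{-\alpha}$. Assumption \ref{as:basic} holds, with equality in (A). With sums over $j\in\{1,3\}$, we have $\cL^Y=\cL_0+I_2\cB$, where
\begin{gather*}
\cB=\sum_j\big[2I_j(\sin\theta_j-\rho)\partial_{I_j}+\omega(\theta_j)\partial_{\theta_j}\big],\qquad \cL_0=\cL_{\rm s}+\sum_jw_j\partial_{\theta_j},\\
\cL_{\rm s}=\sum_j\Big[\frac{\rho T_j}{4}I_j\partial_{I_j}^2+\rho(T_j-I_j^m)\partial_{I_j}+\frac\rho2\partial^2_{\theta_j}\Big],\qquad w_j=-I_j\omega(\theta_j)-2I_{j'}\cos\theta_{j'} .
\end{gather*}

\begin{theorem}\label{thm:cascade}
Let $\rho,T_1,T_3>0$ and $m\ge2$.
\begin{enumerate}
\item[(i)] Every stationary measure of $\cL_0$ has $\mu(c)<0$. For $\alpha>0$, the function $I_2^{-\alpha}$ has an admissible rate if and only if $\alpha<1$.
\item[(ii)] For every $\alpha\in(0,1)$ and $\kappa>0$, there are a $C^2$ function $\cV\ge I_2^{-\alpha}+I_1^{-1}+I_3^{-1}+e^{\kappa M/2}$ and constants $\gamma,C>0$ such that $\cL\cV\le-\gamma\cV+C$ on $\mathcal S$. Equation \eqref{eq:cascade} has a unique invariant probability measure $\pi$ on $\mathcal S$, and its transition kernel satisfies
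\[
\|P^t(z,\cdot)-\pi\|_{TV}\le C\cV(z)e^{-\gamma t}\qquad(z\in\mathcal S,\ t\ge0).
\]
\item[(iii)] $\pi(e^{\kappa M})<\infty$ for every $\kappa>0$. The moment $\pi(I_2^{-\alpha})$ is finite for $0<\alpha<1$ and infinite for $\alpha>1$.
\end{enumerate}
\end{theorem}

\subsection{The low-energy region}
Fix $\kappa>0$, and let $\tU=C_0(I_1I_3)^{-1/2}e^{\kappa J/4}$, with $C_0$ chosen so that $\tU\ge1$. This function has compact sublevel sets in $E$, and
\begin{equation}\label{eq:LtU}
\frac{\cL_0\tU}{\tU}=\sum_j\Big[-\frac{5\rho T_j}{16I_j}-\frac{\rho\kappa}4I_j^m+O(1+I_j^{m-1})\Big],\qquad\frac{|\cB\tU|}{\tU}\le C(1+J).
\end{equation}
Let $p=\varepsilon_0\sum_j(I_j^{-1}+I_j^m)$ with $\varepsilon_0>0$ small. Then $\cL^Y\tU\le-p\tU$ outside a compact set, for all $0\le I_2\le1$. As $y\to\infty$, we have $p\to\infty$ and $|c|/p\to0$. So (C2) holds for every $\alpha>0$, and $\delta_\infty=\infty$.

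The next lemma rests on the identity $c=\sum_j\partial_{\theta_j}w_j$. Its zero at $\alpha=1$ is the analogue of the zero at $-d$ of the moment Lyapunov function of a volume-preserving flow \cite{BS}. The sign of $\mu(c)$ comes from a bound related to the Fisher information identity of \cite{BBPS22}.

\begin{lem}\label{lem:sym}
We have $\Lambda(\alpha)=\Lambda(1-\alpha)$ and $\Lambda(0)=\Lambda(1)=0$. Every stationary $\mu$ has $\mu(c)<0$. Moreover, $\Lambda<0$ on $(0,1)$ and $\Lambda>0$ on $(1,\infty)$.
\end{lem}
\begin{proof}
The operator $\cL_{\rm s}$ is formally symmetric with respect to the density
\[
\nu=\prod_jI_j^3\exp\big(-4I_j^m/(mT_j)\big).
\]
Since $\nu$ does not depend on the angles and $c=\sum_j\partial_{\theta_j}w_j$, the formal adjoint of $\cA_\alpha$ with respect to $\nu$ is
\[
\cL_{\rm s}-\sum_jw_j\partial_{\theta_j}-(1-\alpha)c .
\]
Under the reflection $(\theta_1,\theta_3)\mapsto(-\theta_1,-\theta_3)$, the functions $w_j$ are even and $c$ is odd. The reflection therefore conjugates this adjoint to $\cA_{1-\alpha}$. Now $E$ is diffeomorphic to $(\mathbb C\setminus\{0\})^2$, and it is exhausted by reflection-invariant domains $\Omega_n=D_n\times\T^2$. The facts recalled in Section \ref{sec:prelim} give $\lambda_n(\alpha)=\lambda_n(1-\alpha)$, and hence $\Lambda(\alpha)=\Lambda(1-\alpha)$.

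Suppose that $\Lambda(0)<0$. Then $\cL_0u<0$ for some positive $u$. For small $\varepsilon>0$ we have $\cL_0(u+\varepsilon\tU)<0$ everywhere, which is impossible at a minimum point of $u+\varepsilon\tU$. So $\Lambda(0)=\Lambda(1)=0$.

Let $u>0$ solve $\cA_1u=0$. It is not constant, because $c\not\equiv0$. By \eqref{eq:power},
\[
u^{-1/2}\cL_0u^{1/2}=-\tfrac12c-\tfrac18|\sigma_0^T\nabla\log u|^2 .
\]
Let $\mu$ be stationary. Since $|c|\le Cp$, Lemma \ref{lem:test} shows that $c\in L^1(\mu)$. Applied to $u^{1/2}$, it gives
\[
\mu(c)\le-\frac14\int|\sigma_0^T\nabla\log u|^2\dd\mu .
\]
By elliptic regularity and the strong maximum principle, $\mu$ has a positive density. Thus $\mu(c)<0$.

Theorem \ref{thm:eval}(ii) now gives $\Lambda(\alpha)<0$ for small $\alpha>0$. The remaining claims follow from convexity and $\Lambda(1)=0$.
\end{proof}

Part (i) of Theorem \ref{thm:cascade} follows from Lemma \ref{lem:sym} and Theorem \ref{thm:main}.

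\subsection{The high-energy region}
When $I_2$ is large, each phase moves quickly along the vector field $\omega$. This field has a stable zero $\theta_+=2\pi/3$, where $I_2$ loses energy, and an unstable zero $\theta_-=4\pi/3$. The mechanism is described in \cite{HLNS}. We exploit it by adding correctors to $M$, in the spirit of \cite{HM09}. We use the following consequence of compactness twice.
\begin{itemize}
\item[$(*)$] If $H$ and $q\ge0$ are continuous on $\T$, and $H<0$ on $\{q=0\}$, then there is $\varepsilon>0$ such that $H-rq\le-\varepsilon$ for all large $r$.
\end{itemize}

\begin{lem}\label{lem:high}
For every $\kappa>0$ there is a smooth function $F$, with $|F-M|\le C(1+\sqrt M)$, such that $\cL e^{\kappa F}\le-\gamma_1e^{\kappa F}+C$ on $\mathcal S$ for some $\gamma_1>0$.
\end{lem}
\begin{proof}
Let $\phi(I)=\sqrt{1+2I}-1$. For $I>0$,
\begin{equation}\label{eq:phi}
\phi\le\min\{I,\sqrt{2I}\},\quad0<\phi'\le1,\quad1-\phi'\le I,\quad|\phi''|\le1,\quad a:=I\phi'/\phi\in[\tfrac12,1].
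\end{equation}
Let $q(\theta)=1-\cos(\theta-\theta_+)$. Expanding both sides shows that
\begin{equation}\label{eq:q}
\omega q'=-(\sqrt3+2\sin\theta)\,q .
\end{equation}
Choose $k>1$ with $k(2\rho-\sqrt3)<2\rho$. By $(*)$, there are $K>0$ and $\varepsilon\in(0,2\rho)$ such that
\begin{equation}\label{eq:K}
2k(\rho-\sin\theta)-(\sqrt3-1)Kq(\theta)\le2\rho-\varepsilon\qquad\text{on }\T .
\end{equation}
Put $\ell=Kq-k$.

Next, take a smooth $\psi$ on $\T$ whose only critical points are a maximum at $\theta_-$ with $\psi''(\theta_-)<0$, and a minimum at $\theta_+$ with $\psi''(\theta_+)=0$. Then $\omega\psi'\le0$, with equality only at $\theta_\pm$. Define
\[
H_j=\rho T_j(1+\ell)+\tfrac\rho2\psi''+\kappa\rho(\psi')^2 .
\]
We have $H_j(\theta_+)=\rho T_j(1-k)<0$. After multiplying $\psi$ by a large constant, we also have $H_j(\theta_-)<0$. Set
\[
F=M+\sum_j\big[\phi(I_j)\ell(\theta_j)+\psi(\theta_j)\big].
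\]
The bound on $F-M$ follows from \eqref{eq:phi}. With $\Gamma=|\sigma_0^T\nabla_yF|^2$,
\begin{equation}\label{eq:expF}
\kappa^{-1}e^{-\kappa F}\cL e^{\kappa F}=I_2(\cB F-c)+\cL_0F+\tfrac\kappa2\Gamma .
\end{equation}

We first estimate $\cB F-c$. Dropping the index, the contribution of mode $j$ is
\[
-2\rho I+2I\phi'(\sin\theta-\rho)\ell+\phi\,\omega\ell'+\omega\psi' .
\]
By \eqref{eq:q} and \eqref{eq:phi}, the terms containing $K$ add up to
\[
-K\phi q\big[\sqrt3+2(1-a)\sin\theta+2a\rho\big]\le-(\sqrt3-1)K\phi q\le-(\sqrt3-1)KI\phi'q .
\]
By \eqref{eq:K}, the whole contribution is at most
\[
-2\rho I+(2\rho-\varepsilon)I\phi'+\omega\psi'\le-\varepsilon I+\omega\psi' .
\]

The other terms of \eqref{eq:expF} are given by
\begin{align*}
\cL_0F&=\sum_j\Big[\rho(T_j-I_j^m)(1+\phi'\ell)+\frac{\rho T_j}4I_j\phi''\ell+\frac\rho2(\phi\ell''+\psi'')+w_j(\phi\ell'+\psi')\Big],\\
\Gamma&=\sum_j\Big[\frac{\rho T_j}2I_j(1+\phi'\ell)^2+\rho(\phi\ell'+\psi')^2\Big]\le CJ+2\rho\sum_j\psi'(\theta_j)^2 .
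\end{align*}
Here $|w_j|\le3J$ and $1+\phi'\ell=1+\ell+O(I_j)$. Since $\phi'\to0$ at infinity, we also have $-I_j^m(1+\phi'\ell)\le-\frac12I_j^m+CI_j$. Therefore
\[
\cL_0F+\tfrac\kappa2\Gamma\le\sum_j\big[H_j(\theta_j)-\tfrac\rho2I_j^m\big]+C(J+J^{3/2}).
\]
As $m\ge2$, there is $\varepsilon'>0$ such that
\[
\kappa^{-1}e^{-\kappa F}\cL e^{\kappa F}\le(C-\varepsilon I_2)J-\varepsilon'J^2+\sum_j\big(H_j+I_2\,\omega\psi'\big)(\theta_j).
\]
By $(*)$, the right side is below a negative constant when $I_2\ge r_0$, for some large $r_0$. When $I_2\le r_0$, it is at most $C+CJ-\varepsilon'J^2$. It is thus below a negative constant for all large $M$, and it is bounded above everywhere. The lemma follows.
\end{proof}

\subsection{Exponential ergodicity}
\begin{proof}[Proof of Theorem \ref{thm:cascade}(ii)]
Let $W=I_2^{-\alpha}U$ be given by Theorem \ref{thm:main}(ii), so that $\cL W\le-\delta W$ for $I_2\le r_1$. Since $U=R\tU^s$ outside a compact set, we have $\inf U>0$ and $U\le C\tU$. By \eqref{eq:LtU}, $\cL W\le C(1+M)^2W$ everywhere.

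Put $N=I_1^{-1}+I_3^{-1}$. For $I_2\ge r_1$ we have $W\le CNe^{\kappa M/4}$. Hence, on all of $\mathcal S$,
\[
\cL W\le-\delta W+C(1+M)^2e^{\kappa M/4}N .
\]
A direct calculation gives
\[
\cL I_j^{-1}=-\frac{\rho T_j}{2I_j^2}+\frac{2I_2(\rho-\sin\theta_j)}{I_j}+\rho I_j^{m-2}.
\]
By Young's inequality, there is $\varepsilon>0$ such that
\[
\cL(W+N)\le-\delta W-\varepsilon N^2+Ce^{3\kappa M/4}.
\]
With $F$ from Lemma \ref{lem:high}, we have $e^{3\kappa M/4}=o(e^{\kappa F})$ as $M\to\infty$. So a large multiple $\cV$ of $W+N+e^{\kappa F}$ satisfies both the lower bound and the drift inequality of the theorem. Its sublevel sets are compact in $\mathcal S$. In particular, solutions remain in $\mathcal S$ for all time, and $P^t\cV\le e^{-\gamma t}\cV+C$.

It remains to check minorization. The noise spans the four $y$-directions at every point. The first and second brackets of $\partial_{\theta_1}$ with the drift have $I_2$-components $-2I_1I_2\cos\theta_1$ and $2I_1I_2\sin\theta_1$, which do not vanish together. The parabolic H\"ormander condition therefore holds on $\mathcal S$, and $P^1$ has a jointly continuous density \cite{IK}.

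Because $\sigma_0$ is invertible, every smooth path $y:[0,1]\to E$ can be produced by a control. Along it, $\log I_2$ changes by $-\int_0^1c(y(t))\dd t$. The paths with given endpoints, lifted to $(0,\infty)^2\times\R^2$, form a convex set. On this set the integral is continuous and unbounded in both directions, so it takes every real value. Thus any two points of $\mathcal S$ are joined by a controlled path in time $1$. We apply the support theorem \cite{SV}, after cutting off the coefficients away from the path. It gives $P^1(z,O)>0$ for every $z$ and every nonempty open set $O$.

Choose nonempty open sets $O,O'$ such that the density of $P^1$ has a positive lower bound on $O\times O'$. The function $P^1(\cdot,O)$ is positive and lower semicontinuous, so it has a positive lower bound on each compact set. Hence, on each compact set, $P^2(z,\cdot)$ dominates a positive multiple of Lebesgue measure on $O'$. Harris' theorem applies to $P^2$. Its invariant measure $\pi$ is invariant for every $P^t$, by uniqueness. The bound for all $t$, with a smaller $\gamma$ if necessary, follows because $P^t$ contracts total variation.
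\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cascade}(iii)]
The finite moments follow from $\pi(\cV)<\infty$. Now let $\alpha>\beta>1$ and $s=\alpha/\beta$. By Lemma \ref{lem:sym}, $\lambda:=\lambda_n(\beta)>0$ for some $n$. Let $u$ be the corresponding Dirichlet eigenfunction on $\Omega_n$, and put $W=I_2^{-\alpha}u^s$.

On $\Omega_n$ we can write $\cL^Y=\cL_0+\sigma_0h\cdot\nabla$ with $|h|\le CI_2$. Since $s>1$, identity \eqref{eq:power} gives
\[
\frac{\cL W}{W}\ge s\Big[\lambda-\frac{|h|^2}{2(s-1)}\Big]\ge\lambda\qquad\text{on }G=\{I_2<r,\ y\in\Omega_n\},
\]
provided that $r$ is small. Let $Z_t$ solve \eqref{eq:cascade} from $z\in G$, and let $\tau$ be its exit time from $G$. Since $c$ is bounded on $\Omega_n$, the process $e^{-\lambda(t\wedge\tau)}W(Z_{t\wedge\tau})$ is bounded on bounded time intervals. It is therefore a submartingale. At time $\tau$ we have $W\le B:=r^{-\alpha}\max u^s$, and so
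\[
W(z)\le B+e^{-\lambda t}\,\E_z\big[(\one_GW)(Z_t)\big].
\]
Integrating against $\pi$ gives $\pi\big(\one_G(W-B)^+\big)\le e^{-\lambda t}\pi(\one_GW)$ for all $t$. The left side is positive, because $\pi$ charges every nonempty open set. Hence $\pi(\one_GW)=\infty$. As $u$ is bounded, $\pi(I_2^{-\alpha})=\infty$.
\end{proof}

\section{Conclusion}

Under (C1) or (C2), a negative generalized principal eigenvalue is enough to construct a product Lyapunov function for a two-way coupled system. The condition cannot be weakened when the growth rate of the driven variable is exact. For the cascade model, a symmetry of the eigenvalue determines the range of exponents, and explicit correctors at high energy complete the proof of exponential ergodicity.

Several questions remain. We have not decided whether $\pi(I_2^{-1})$ is finite, although we expect it to be infinite. The constants in Theorem \ref{thm:cascade} are not explicit. Longer chains have several interior modes that can vanish together, and they will require Lyapunov functions to be combined across several invariant boundaries.

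\end{document}
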